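\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}\newcommand{\cS}{\mathcal S}\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}
\newcommand{\APE}{\texttt{APE}}\newcommand{\PPE}{\texttt{PPE}}

\title{Minimax-Optimal Exploration with Exogenous Distractors\\ via Asymmetric Path Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with rich observations must often explore while most of what it sees evolves independently of its actions. The Exogenous Block MDP (EX-BMDP) models this situation. When the endogenous dynamics are within $\eta\le 1/(4SH)$ of deterministic, Efroni et al.\ learn a policy cover from $O(S^2A^2H\ln(|\cF|SAH/\delta))$ episodes. We determine the minimax sample complexity of this problem. Let $\rho\le 1/4$ bound the probability that an episode departs from the deterministic model, which allows any $\eta\le 1/(2H)$. For a realizable decoder class $\Phi$ with $|\Phi|\ge (SAH)^2$, and under mild conditions on $S$, $A$ and $H$, the number of episodes needed is
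\[
\Theta\!\left(\frac{SAH\,\ln|\Phi|}{\ln\min\{A,1/\rho\}}\right).
\]
The upper bound is attained by Asymmetric Path Elimination (\APE), which only solves weighted binary classification problems. It also holds under the realizability assumption of Efroni et al., with $\cF$ in place of $\Phi$. For stationary dynamics the rate remains optimal when $H\le S$, and the number of episodes stops growing once $H\ge S^4$. As a consequence, exogenous noise can make exploration $\min\{S,H\}$ times more expensive than in a stationary Block MDP.
\end{abstract}

\section{Introduction}

A robot that navigates from camera images controls only a few variables, such as its position and heading. The rest of the image changes over time whatever the robot does. To explore efficiently, the robot must recognize when two action sequences lead to the same place, although they never produce the same image.

Efroni et al.~\cite{ppe} formalized this problem as the EX-BMDP. Their algorithm, \PPE, handles nearly deterministic endogenous dynamics with $S$ states, $A$ actions and horizon $H$. At each step it has up to $SA$ candidate action sequences, and it spends about $(SA)^2\ln|\cF|$ episodes deciding which are redundant. Here $\cF$ is a class of classifiers. Their guarantee also requires the stochasticity to shrink as $S$ grows, and it comes without a lower bound. This leaves a basic question:

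\emph{How many episodes are necessary and sufficient to explore a nearly deterministic EX-BMDP?}

We answer it up to constant factors. Our algorithm, \APE, samples each candidate only a few times and compares it with a small number of heavily sampled representatives. It improves the bound of~\cite{ppe} by a factor of order at least $SA$, tolerates $2S$ times more stochasticity, and needs a weaker realizability assumption (Theorem~\ref{thm:upper}). We prove a matching lower bound against all algorithms (Theorem~\ref{thm:lower}). We also show that \PPE{} itself is within a factor $\ln A$ of this rate when run with fewer samples (Theorem~\ref{thm:ppe}). Finally, for stationary dynamics we remove the dependence on long horizons and separate EX-BMDPs from Block MDPs (Proposition~\ref{prop:stat}).

\section{Exogenous Block MDP Setting}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ for total variation distance. The action set is $\cA=[A]$ with $A\ge2$. A \emph{path} $\upsilon$ is a sequence of actions executed open loop. For a set of paths $\Psi$, the set $\Psi\circ\cA$ contains all their one-action extensions. If $\upsilon$ has length $h-1$, then $P_\upsilon$ is the law of the observation $x_h$ that it produces.

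\begin{definition}[EX-BMDP \cite{ppe}]
The latent state is a pair $(s,\xi)\in\cS\times\Xi$ with $|\cS|=S$. The two parts start independently and evolve independently, by $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$ and $\xi_{h+1}\sim T_\xi(\cdot\mid\xi_h)$. At each step $h\in[H]$ the agent sees only $x_h\sim q(\cdot\mid s_h,\xi_h)$, which lies in a countable set $\cX$. Distinct latent states have disjoint emission supports, so some decoder $\phi^\star$ satisfies $\phi^\star(x_h)=s_h$. The dynamics are \emph{stationary} if $T_h$ does not depend on $h$.
\end{definition}

\paragraph{Goal.} Learning is reward free. The agent must output a few policies that reach every endogenous state almost as well as possible.

\begin{definition}[Endogenous $\alpha$-cover]\label{def:cover}
A set of policies $\Psi_h$ is an $\alpha$-cover for step $h$ if, for all $s\in\cS$,
\[
\max_{\pi\in\Psi_h}\PP_h(s\mid\pi)\ge\max_\pi\PP_h(s\mid\pi)-\alpha .
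\]
\end{definition}

For a set of paths, this implies the same inequality for every pair $(s,\xi)$, which is the definition used in~\cite{ppe}. Indeed, a path has $\PP_h(s,\xi\mid\upsilon)=\PP_h(\xi)\PP_h(s\mid\upsilon)$. For any policy $\pi$, conditioning on the exogenous trajectory gives $\PP_h(s,\xi\mid\pi)\le\PP_h(\xi)\max_{\pi'}\PP_h(s\mid\pi')$.

\section{Limitations of Prior Approaches}

\paragraph{Path elimination.} Extending paths and discarding duplicates goes back to work on deterministic latent dynamics by Krishnamurthy et al.~\cite{kal} and Du et al.~\cite{du}. Efroni et al.~\cite{ppe} showed that it survives exogenous noise, and theirs is the result closest to ours. Golowich et al.~\cite{gmr} adapt \PPE{} to a regression oracle in deterministic Block MDPs. We keep the outer loop of these methods, and change the test and the allocation of samples.

\paragraph{Single-trajectory learning.} STEEL~\cite{steel} learns deterministic dynamics without episodic resets, provided that the exogenous process mixes. It identifies states by asking whether a binary classifier separates two datasets, an idea that we share with it and with classifier two-sample tests~\cite{c2st}. Its bound is at least cubic in $S$, and it does not allow endogenous stochasticity.

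\paragraph{Stronger access or structure.} Stochastic endogenous dynamics can be learned with a local simulator~\cite{resets}, with factored observations~\cite{exomdp}, or with a Bellman-complete value class~\cite{coverage}. We assume none of these.

\paragraph{Lower bounds.} Jedra et al.~\cite{jedra} give lower bounds for Block MDPs in terms of the number of observations. Amortila et al.~\cite{latent} prove hardness for large latent state spaces. Neither determines how $\ln|\Phi|$ combines with $S$, $A$ and $H$ in our setting.

\section{Reinforcement Learning for EX-BMDPs at the Optimal Rate}

\begin{algorithm}[h]
\caption{$\APE(\cG,\rho,\delta)$: Asymmetric Path Elimination}\label{alg}
\begin{algorithmic}[1]
\State Let $\Psi_1$ contain the empty path, and set $w=\min\{A^{1/4},1/(4\rho)\}$.
\For{$h=2,\dots,H$}
\State Set $\Upsilon=\Psi_{h-1}\circ\cA$, $\Psi_h=\emptyset$ and $L=\ln(4|\Upsilon||\cG|H/\delta)$.
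\State Set $n=\lceil1280L/\ln(2w)\rceil$ and $n_0=\lceil128w^2L\rceil$.
\For{$\upsilon\in\Upsilon$}
\State Run $\upsilon$ for $n$ episodes. Let $\widehat P_\upsilon$ be the empirical law of $x_h$.
\State For each $\psi\in\Psi_h$ compute $D(\upsilon,\psi)=\max_{G\in\cG}\{\widehat P_\upsilon(G)-w\widetilde P_\psi(G)\}$.
\If{$D(\upsilon,\psi)<3/8$ for some $\psi\in\Psi_h$}
\State Merge $\upsilon$ with $\psi$.
\Else
\State Add $\upsilon$ to $\Psi_h$. Run it for $n_0$ fresh episodes, and let $\widetilde P_\upsilon$ be their empirical law of $x_h$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\APE{} (Algorithm~\ref{alg}) takes a finite class $\cG$ of subsets of $\cX$, which we call \emph{tests}, and a stochasticity level $\rho$. We use the convention $1/0=\infty$. At step $h$ it builds the set $\Psi_h$ of \emph{representatives} one candidate at a time. A candidate is kept if, for every current representative, some test is frequent under the candidate and rare under the representative. Computing $D(\upsilon,\psi)$ is one weighted binary classification problem over $\cG$. The algorithm does not need to know $S$.

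\paragraph{Recovering the latent transitions.} Each path in $\Psi_{h-1}\circ\cA$ either becomes a representative or is merged with one. The merges therefore define a transition table $\Psi_{h-1}\times\cA\to\Psi_h$. \PPE{} passes the same kind of table to its planning stage.

\section{Theoretical Analysis and Discussion}

A \emph{skeleton} is a start state together with maps $\tau_h:\cS\times\cA\to\cS$. We write $\sigma(\upsilon)$ for the state at which $\upsilon$ ends in the skeleton. An episode \emph{slips} if $s_1$ is not the start state, or if $s_{h+1}\ne\tau_h(s_h,a_h)$ for some $h<H$.

\begin{assumption}[Near determinism]\label{as:det}
There are an unknown skeleton and a known $\rho\in[0,1/4]$ such that every path slips with probability at most $\rho$.
\end{assumption}

If the start distribution and all transitions are $\eta$-close in $\ell_1$ to deterministic ones, each step slips with probability at most $\eta/2$. We may then take $\rho=\eta H/2$. So Assumption~\ref{as:det} allows $\eta\le1/(2H)$, whereas~\cite{ppe} requires $\eta\le1/(4SH)$.

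\begin{assumption}[Separating tests]\label{as:real}
For any paths $\upsilon,\psi$ of equal length with $\sigma(\upsilon)\ne\sigma(\psi)$, some $G\in\cG$ satisfies $P_\upsilon(G^c)+P_\psi(G)\le2\rho$.
\end{assumption}

Each of the following conditions implies Assumption~\ref{as:real} (Lemma~\ref{lem:tests}).
\begin{itemize}
\item[(D)] A known class $\Phi$ of maps $\cX\to\cS$ contains $\phi^\star$. Then $|\cG|\le S|\Phi|$.
\item[(F)] A known class $\cF$ of classifiers $f(i\mid x)$ contains, for every indexed set $\upsilon_1,\dots,\upsilon_M$ of at most $SA$ paths of equal length, the Bayes classifier $f^\star(i\mid x)=P_{\upsilon_i}(x)/\sum_kP_{\upsilon_k}(x)$. This is Assumption~2 of~\cite{ppe}. Then $|\cG|\le2|\cF|$.
\end{itemize}

Call $\Psi_h$ \emph{exact} if it consists of one path to each state that the skeleton can reach at step $h$. Throughout, let
\[
\kappa=\min\{A,1/\rho\}.
\]

\begin{theorem}[Sample complexity]\label{thm:upper}
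Let Assumptions~\ref{as:det} and~\ref{as:real} hold and fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $\Psi_h$ returned by \APE{} is exact, and every merge joins two paths with the same skeleton endpoint. In particular, $\Psi_h$ is a $\rho$-cover and $|\Psi_h|\le S$. On this event \APE{} solves at most $S^2AH$ classification problems, and the number of episodes it uses is
\[
O\!\left(\frac{SAH}{\ln\kappa}\,\ln\frac{|\cG|SAH}{\delta}\right).
\]
\end{theorem}

Under the assumptions of~\cite{ppe}, this gives an $\eta H/2$-cover and divides their episode bound by a factor of order $SA\ln\min\{A,8S\}$. The next result shows that no further improvement is possible.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $S,H\ge24$, $A\ge2000$, $S\le A^{H/4}$ and $\rho\in[0,1/4]$, and let $Q\ge(SAH)^2$ be an integer. There are a decoder class with $|\Phi|\le Q$ and a family of EX-BMDPs satisfying Assumption~\ref{as:det} and \textup{(D)} for which the following holds. Suppose an algorithm uses at most $N$ episodes and, on every member of the family, returns $\frac12$-covers of size at most $S$ for all steps with probability at least $\frac12$. Then
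\[
N\ge c\,\frac{SAH\ln Q}{\ln\kappa}.
\]
The same statement holds for a family with stationary dynamics, with $\min\{S,H\}$ in place of $H$ in this display.
\end{theorem}

The algorithm in Theorem~\ref{thm:lower} may run and return arbitrary history-dependent randomized policies. For constant $\delta$, the two theorems give the rate stated in the abstract.

The lower bound also transfers to condition (F). When $\rho=0$, a Bayes classifier is determined by the decoder and the endpoints of the paths. So (F) holds for a class of size at most $Q(S+1)^{SA}$, whose logarithm is $O(\ln Q)$ once $\ln Q\ge SA\ln(S+1)$.

If a maximum likelihood oracle is preferred to weighted classification, most of the gain remains available.

\begin{theorem}[\PPE{} with linearly many samples]\label{thm:ppe}
Let Assumption~\ref{as:det} and \textup{(F)} hold. Run \PPE{} with $\lceil10^4M\ln(2|\cF|M^2H/\delta)\rceil$ episodes at a step with $M$ candidates. With probability at least $1-\delta$, every $\Psi_h$ is exact and the total number of episodes is $O(SAH\ln(|\cF|SAH/\delta))$.
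\end{theorem}

\begin{proposition}[Stationary dynamics]\label{prop:stat}
Suppose that the skeleton is stationary and $S$ is known.
\begin{enumerate}
\item Under Assumptions~\ref{as:det} and~\ref{as:real}, exact sets $\Psi_1,\dots,\Psi_H$ can be found with probability $1-\delta$ within the episode bound of Theorem~\ref{thm:upper}, with $H$ replaced by $\min\{H,S^4\}$.
\item If $\rho=0$, \textup{(D)} holds and there is no exogenous state ($|\Xi|=1$), then $O(SA\ln(|\Phi|SA/\delta)/\ln A)$ episodes suffice.
\end{enumerate}
\end{proposition}

Comparing the second part with the stationary case of Theorem~\ref{thm:lower} shows that exogenous noise can multiply the cost of exploration by $\Omega(\min\{S,H\})$. The exogenous state in our hard instances is only a clock. It is enough to prevent the learner from comparing observations taken at different steps.

\paragraph{Why does \APE{} work?} Suppose a candidate and a representative end at the same state. A test can wrongly separate them only if it is rare on the representative's sample. That sample is large, so the test has probability $O(1/w)$ under both paths. It then fires on a constant fraction of the candidate's $n$ observations with probability only $(2w)^{-\Omega(n)}$. A union bound over $\cG$ therefore needs $n\approx\ln|\cG|/\ln(2w)$. The large samples are affordable because there are at most $S$ representatives, against $SA$ candidates.

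\paragraph{Why is this the best possible?} There are about $SAH$ transitions, any one of which might lead to a new state. A wrong decoder claims such a state and assigns its label to a random $1/\kappa$ fraction of the relevant observations. It survives $n$ trials of its transition with probability about $\kappa^{-n}$. The true decoder is thus hidden among wrong ones until $n\approx\ln|\Phi|/\ln\kappa$, and this must be paid for most transitions.

\section{Conclusion}

We have determined, up to constants, the number of episodes needed to learn a policy cover in a nearly deterministic EX-BMDP, and attained it with a classification-based algorithm. The results have three limits. They do not address general stochastic endogenous dynamics. The lower bound needs $S$, $A$ and $H$ to exceed absolute constants. For stationary dynamics with $H>S$, the correct horizon factor lies between $S$ and $\min\{H,S^4\}$, and we do not know its value.

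\begin{thebibliography}{99}\small
\bibitem{latent} P. Amortila, D. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.
\bibitem{domingues} O. Domingues, P. M\'enard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
\bibitem{du} S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dud\'ik, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.
\bibitem{exomdp} Y. Efroni, D. Foster, D. Misra, A. Krishnamurthy, J. Langford. Sample-efficient reinforcement learning in the presence of exogenous information. COLT, 2022.
\bibitem{ppe} Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2021.
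\bibitem{gmr} N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
\bibitem{ingster} Y. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{jedra} Y. Jedra, J. Lee, A. Prouti\`ere, S.-Y. Yun. Nearly optimal latent state decoding in Block MDPs. arXiv:2208.08480, 2022.
\bibitem{kal} A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
\bibitem{steel} A. Levine, P. Stone, A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. ICLR, 2025.
\bibitem{c2st} D. Lopez-Paz, M. Oquab. Revisiting classifier two-sample tests. ICLR, 2017.
\bibitem{resets} Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
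\bibitem{moore} E. Moore. Gedanken-experiments on sequential machines. In \emph{Automata Studies}, 1956.
\bibitem{vdg} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem{coverage} T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:struct} collects structural facts. Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:ppe} prove Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:ppe}. Appendix~\ref{app:stat} proves Proposition~\ref{prop:stat}, and Appendix~\ref{app:known} states the concentration bounds that we use.

\section{Structural Results}\label{app:struct}

Assumption~\ref{as:det} is in force throughout this appendix.

\begin{lemma}[Margin]\label{lem:margin}
Let $\upsilon,\psi$ have equal length. If $\sigma(\upsilon)=\sigma(\psi)$, then $\mathrm{TV}(P_\upsilon,P_\psi)\le\rho$. Otherwise $\mathrm{TV}(P_\upsilon,P_\psi)\ge1-2\rho$.
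\end{lemma}
\begin{proof}
Under a path, $s_h$ and $\xi_h$ are independent. Hence $P_\upsilon=\sum_s\PP_h(s\mid\upsilon)\,q_h(\cdot\mid s)$, where $q_h(\cdot\mid s)=\sum_\xi\PP_h(\xi)q(\cdot\mid s,\xi)$ does not depend on the path. The component $s=\sigma(\upsilon)$ has weight at least $1-\rho$. If the endpoints agree, the two laws therefore share mass $1-\rho$. If they differ, the set $\{\phi^\star=\sigma(\upsilon)\}$ has probability at least $1-\rho$ under $P_\upsilon$ and at most $\rho$ under $P_\psi$.
\end{proof}

\begin{lemma}[Tests from realizability]\label{lem:tests}
Each of \textup{(D)} and \textup{(F)} implies Assumption~\ref{as:real}, with the stated bound on $|\cG|$.
\end{lemma}
\begin{proof}
Under (D), let $\cG$ consist of the sets $\{\phi=s\}$ and take $G=\{\phi^\star=\sigma(\upsilon)\}$.

Under (F), let $\cG$ consist of the sets $\{x:f(i\mid x)>1/2\}$ with $f\in\cF$ and $i\in\{1,2\}$. Take the Bayes classifier of the pair $\{\upsilon,\psi\}$ and the index of $\upsilon$. On the supports of the two laws, the resulting set is $G=\{P_\upsilon>P_\psi\}$. So $P_\upsilon(G^c)+P_\psi(G)=1-\mathrm{TV}(P_\upsilon,P_\psi)\le2\rho$.
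\end{proof}

\begin{lemma}[Exact sets are covers]\label{lem:cover}
An exact $\Psi_h$ is a $\rho$-cover.
\end{lemma}
\begin{proof}
Set $m_H\equiv1$ and $m_t(s)=\min_aT_t(\tau_t(s,a)\mid s,a)\,m_{t+1}(\tau_t(s,a))$. By backward induction, under any policy and after any history ending in $s_t=s$, the probability of no further slip is at least $m_t(s)$. The minimizing actions form a path that attains this value. So every policy slips with probability at most $\rho$.

A state that the skeleton cannot reach at step $h$ thus has probability at most $\rho$ under every policy. Any other state is reached with probability at least $1-\rho$ by its path in $\Psi_h$.
\end{proof}

\section{Sample Complexity of \APE}\label{app:upper}

Note that $w\ge1$ and $\rho\le1/(4w)$.

\begin{lemma}[Rare events stay rare]\label{lem:tail}
Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables with $p\le5/(4w)$. Then $\PP(\hat p\ge p+1/16)\le(2w)^{-n/1280}$.
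\end{lemma}
\begin{proof}
If $2w\le110^2$, then $\ln(2w)\le10$, and Hoeffding's bound $e^{-n/128}$ suffices. Otherwise $p\le1/16$ and $16ep\le110/(2w)\le(2w)^{-1/2}$. Lemma~\ref{lem:conc}(b) then gives $\PP(\hat p\ge1/16)\le(16ep)^{n/16}\le(2w)^{-n/32}$.
\end{proof}

\begin{lemma}[One step succeeds]\label{lem:step}
Condition on the first $h-1$ iterations. With probability at least $1-\delta/H$, every comparison at step $h$ has $D(\upsilon,\psi)<3/8$ if and only if $\sigma(\upsilon)=\sigma(\psi)$.
\end{lemma}
\begin{proof}
For the analysis, draw both samples in advance for every $\upsilon\in\Upsilon$. Consider two events.
\begin{itemize}
\item[(i)] $|\widetilde P_\upsilon(G)-P_\upsilon(G)|\le1/(16w)$ for all $\upsilon\in\Upsilon$ and $G\in\cG$.
\item[(ii)] $\widehat P_\upsilon(B)<P_\upsilon(B)+1/16$ whenever $\upsilon\in\Upsilon$, the set $B$ is a test or the complement of one, and $P_\upsilon(B)\le5/(4w)$.
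\end{itemize}
By Hoeffding's inequality and Lemma~\ref{lem:tail}, each fails with probability at most $2|\Upsilon||\cG|e^{-L}=\delta/(2H)$. Assume that both hold.

\textbf{Equal endpoints.} Suppose some $G$ has $\widehat P_\upsilon(G)-w\widetilde P_\psi(G)\ge3/8$. By (i),
\[
\widehat P_\upsilon(G)\ge wP_\psi(G)+5/16 .
\]
This forces $P_\psi(G)\le1/w$, so Lemma~\ref{lem:margin} gives $P_\upsilon(G)\le P_\psi(G)+\rho\le5/(4w)$. The display also gives
\[
\widehat P_\upsilon(G)\ge P_\upsilon(G)-\rho+5/16\ge P_\upsilon(G)+1/16 .
\]
This contradicts (ii).

\textbf{Different endpoints.} Take $G$ from Assumption~\ref{as:real}. Since $P_\upsilon(G^c)\le2\rho\le1/(2w)$, event (ii) applies to $G^c$. Together with (i),
\[
D(\upsilon,\psi)>1-P_\upsilon(G^c)-wP_\psi(G)-\tfrac18\ge\tfrac78-2w\rho\ge\tfrac38 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:step} holds at every step. The set $\Psi_1$ is exact. If $\Psi_{h-1}$ is exact, then $\Psi_{h-1}\circ\cA$ contains a path to every state that the skeleton can reach at step $h$. The algorithm keeps the first path to each such state and merges the others with it. So $\Psi_h$ is exact, and Lemma~\ref{lem:cover} applies.

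Each step then makes at most $S^2A$ comparisons and uses at most $SAn+Sn_0$ episodes. If $w=A^{1/4}$, then $\ln(2w)\ge\frac14\ln\kappa$. If $w=1/(4\rho)$, then $2w\ge\rho^{-1/2}$ and the same inequality holds. Also $L\ge\ln A\ge\ln\kappa$, so $n=O(L/\ln\kappa)$. Since $w^2\le\sqrt A\le A/\ln A$, we have $n_0=O(AL/\ln\kappa)$. Summing over $h$ with $L\le\ln(4SA|\cG|H/\delta)$ finishes the proof.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We hide one special transition at an unknown state, action and step, as in tabular lower bounds~\cite{domingues}. We then conceal its decoder among many random ones, and analyze the mixture by the second moment method~\cite{ingster}.

\subsection{Two base automata}

A \emph{base} is a deterministic automaton with an absorbing sink and some \emph{leaves}. Every action takes a leaf to the sink. Actions $3,\dots,A$ are called \emph{exit actions}. A \emph{site} $i$ consists of a step $h_i<H$, a state $v_i$ reachable at that step, and a leaf $u_i$. A path is at $u_i$ at step $h_i+1$ if and only if it takes an exit action from $v_i$ at step $h_i$. Each episode exits at no more than one site. Let $K$ be the number of sites, and $R$ the number of distinct steps $h_i$. Both bases below satisfy
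\begin{equation}\label{eq:sites}
SR/48\le K\le SH .
\end{equation}

\paragraph{Base I.} Let $m=\lfloor(S-2)/2\rfloor\ge S/4$ and $d=\lceil\log_Am\rceil\le H/4+1$. There are $m$ lanes, each a single state with its own leaf, and the start state is lane 1. At steps $h\le d$, action $a$ moves lane $j$ to lane $\min\{m,(j-1)A+a\}$. All lanes are then reachable at step $d+1$. From then on, actions 1 and 2 stay in the lane, and exit actions go to its leaf.

Every lane is a site at each of the steps $d+1,\dots,H-1$. Thus $R\ge H/2$ and $K=mR\ge SH/8$. The base has at most $S-1$ states.

\paragraph{Base II (stationary).} Let $\ell=\lfloor\min\{S,H\}/24\rfloor$, $m=\lfloor S/(12\ell)\rfloor\ge2$ and $d=\lceil\log_Am\rceil$. A tree of depth $d$, with at most $2m$ internal states, leads to the first states of $m$ disjoint components. A component has states $y_1,\dots,y_\ell$ and $z_1,\dots,z_\ell$, and one leaf for each $z_j$. It is entered at $y_1$. Its transitions are as follows.
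\begin{itemize}
\item Action 1 moves $y_k$ to $y_{k+1}$ and $z_j$ to $z_{j+1}$, for $k,j<\ell$.
\item Action 2 moves $y_k$ to $z_1$.
\item Exit actions move $z_j$ to its leaf.
\end{itemize}
All unspecified transitions go to the sink.

The state $z_j$ is reachable exactly at the steps $d+k+j$ with $k\in[\ell]$, and at each of them \emph{by a unique path}. These are the sites, and they fit in the horizon because $d+2\ell+1\le H$. We have $R\le2\ell$ and
\[
K=m\ell^2\ge S\ell/24\ge S\min\{S,H\}/1152 .
\]
The base has at most $2m+3m\ell+1\le5S/12+1$ states. The path to any site visits at most $d+2\ell\le m+2\ell\le S/6$ states.

\subsection{The instances}

An \emph{edge} is a pair $e=(i,a)$ of a site and an exit action. There are $E=K(A-2)\le SAH$ edges. Put
\[
J=\lfloor Q/E\rfloor,\qquad p=1/\kappa=\max\{1/A,\rho\},\qquad r=p-1/A .
\]
Then $1/A\le p\le1/4$ and $0\le r\le\rho$. We define one instance for each pair $(e,j)$ with $j\in[J]$.

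\paragraph{Endogenous dynamics.} Add to the base a state $\star$ that leads to the sink. At site $i$, action $a$ now leads to $\star$. Every other exit action leads to $\star$ with probability $r$, and to $u_i$ otherwise.

In Base I this is a change to $T_{h_i}$. In Base II we keep the dynamics stationary as follows. Add a copy of each state on the unique path to the site, and start in the first copy. The actions of that path move along the copies, and any other action goes to the successor prescribed by the base. The last copy is occupied exactly when the base is at $v_i$ at step $h_i$, so we make the change there.

In both cases there are at most $S$ states. We pad with unreachable states and number them by $[S]$. Assumption~\ref{as:det} holds, because only the transitions of probability $r$ can slip.

\paragraph{Observations.} The exogenous state is the clock $\xi_h=h$. The observation shows $h$ and the current state of the base, where a copy is shown as its original and $\star$ is shown as $u_i$. At a leaf, it also shows bits $b_{a',j'}$, indexed by exit actions $a'$ and $j'\in[J]$. These are independent Bernoulli$(p)$ variables, with one exception. After an exit at site $i$, the bit $b_{a,j}$ equals 1 in state $\star$ and 0 in state $u_i$.

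The observation determines the latent state. For the copies in Base II this holds because each prefix of a unique path is itself the only path to its endpoint at that step. A pair $(s,h)$ that cannot occur emits a reserved symbol, which every decoder maps to $s$. So each instance is an EX-BMDP. Let $\Phi$ be the set of their decoders. Then $|\Phi|\le EJ\le Q$.

\paragraph{Reference process.} Let $\PP_0$ be the law of the interaction when there is no exceptional bit. Instance $(e,j)$ differs from it only in the law of $b_{a,j}$ after an exit at site $i$. That law is Bernoulli$(1)$ after action $a$, and Bernoulli$(r)$ after any other exit action. The likelihood ratio $\Lambda_{e,j}$ of the whole interaction is therefore a product with one factor for each exit at site $i$.

Under $\PP_0$, given the past and the exit action, each factor has mean one. Its second moment is
\begin{equation}\label{eq:moment}
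\frac1p=\kappa\ \text{ after action }a,\qquad
1+\frac{(p-r)^2}{p(1-p)}\le\exp(2/A)\ \text{ after any other exit action.}
\end{equation}
Factors for different values of $j$ are conditionally independent.

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: an output names few edges.} Consider an output $\Psi=(\Psi_h)_h$. If some $|\Psi_h|>S$, set $C(\Psi)=\emptyset$. Otherwise, let $C(\Psi)$ contain each edge $(i,a)$ that some policy in $\Psi_{h_i+1}$ takes with probability at least $1/4$ in the reference process. One policy accounts for at most four edges. By~\eqref{eq:sites} and $A\ge2000$,
\[
|C(\Psi)|\le4SR\le192K\le E/8 .
\]
In instance $(e,j)$, some path reaches $\star$ at step $h_i+1$ with probability one. So a $\frac12$-cover contains a policy that reaches $\star$ with probability at least $1/2$. This policy takes $e$ with probability at least $1/2-r\ge1/4$. Up to and including the action at step $h_i$, the instance agrees with the reference process. Success therefore requires $e\in C(\Psi)$.

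\textbf{Step 2: most edges are lightly explored.} For $e=(i,a)$, charge $\ln\kappa$ to $e$ for each exit through $e$, and $2/A$ for each other exit at site $i$. Let $c_e$ be the total charge. One episode adds at most $\ln\kappa+2\le3\ln\kappa$ to $\sum_ec_e$, since $\kappa\ge4$. Put $B=\ln(J/64)$ and suppose that
\begin{equation}\label{eq:few}
N\le\frac{EB}{24\ln\kappa}.
\end{equation}
Then at most $E/8$ edges have $c_e>B$. The events $F_e=\{c_e\le B,\ e\notin C(\Psi)\}$ thus satisfy $\frac1E\sum_e\PP_0(F_e)\ge3/4$.

\textbf{Step 3: a lightly explored edge stays hidden.} Fix $e$. Define $\Lambda'_j$ in the same way as $\Lambda_{e,j}$, but keep a factor only if the charge to $e$ so far, including that exit, is at most $B$. Whether a factor is kept is decided before its bit is drawn. Hence $\EE_0\Lambda'_j=1$, and $\EE_0[\Lambda'_j\Lambda'_{j'}]=1$ for $j\ne j'$.

By~\eqref{eq:moment}, the square of the partial product, divided by the exponential of the charge kept so far, is a supermartingale. So $\EE_0(\Lambda'_j)^2\le\exp(B)$. Consequently,
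\[
\EE_0\Big|\frac1J\sum_j\Lambda'_j-1\Big|\le\sqrt{\exp(B)/J}=\frac18 .
\]
On $F_e$ no factor is dropped. Writing $\PP_{e,j}$ for the law of the interaction in instance $(e,j)$, we get
\[
\frac1J\sum_j\PP_{e,j}(F_e)=\EE_0\Big[\mathbf 1_{F_e}\frac1J\sum_j\Lambda'_j\Big]\ge\PP_0(F_e)-\frac18 .
\]

\textbf{Step 4: conclusion.} Averaging over $e$, some instance has $\PP_{e,j}(F_e)\ge5/8$. By Step 1, the algorithm fails on that instance with probability above $1/2$. So a successful algorithm violates~\eqref{eq:few}.

Since $Q\ge(SAH)^2\ge E^2$, we have $J\ge\sqrt Q/2$. Since $Q\ge128^4$, this gives $B\ge\frac14\ln Q$. Hence
\[
N\ge\frac{K(A-2)\ln Q}{96\ln\kappa}.
\]
The bounds on $K$ for Bases I and II give the two claims. \qed

\section{Sample Complexity of \PPE}\label{app:ppe}

We recall one step of \PPE~\cite{ppe}, with candidates $\upsilon_1,\dots,\upsilon_M$. It draws $N$ pairs $(i,x)$ with $i$ uniform and $x\sim P_{\upsilon_i}$, and fits $\hat f\in\cF$ by maximum likelihood. It eliminates $\upsilon_j$ if, for some $i<j$, the sample mean of $|\hat f(i\mid x)-\hat f(j\mid x)|$ is at most $5/(8M)$.

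The analysis in~\cite{ppe} bounds the estimation error in total variation. We use Hellinger distance, which exploits the fact that each class has prior probability $1/M$.

\begin{proof}[Proof of Theorem~\ref{thm:ppe}]
Condition on the earlier steps, and let $\EE$ denote expectation over $x$ drawn as above. Write $f_i=f(i\mid x)$ and $\Delta_f(i,j)=\EE|f_i-f_j|$. The Bayes classifier satisfies $\EE f_i^\star=1/M$ and $\Delta_{f^\star}(i,j)=2\,\mathrm{TV}(P_{\upsilon_i},P_{\upsilon_j})/M$. By Lemma~\ref{lem:margin}, the latter is at most $1/(2M)$ for equal endpoints and at least $1/M$ otherwise.

\textbf{Estimation.} Let $d^2(f)=\EE\sum_{i\le M}(\sqrt{f_i}-\sqrt{f_i^\star})^2$ and $\epsilon=1/(5000M)$. We use the standard argument for maximum likelihood~\cite{vdg}. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $f$ then has likelihood at least that of $f^\star$ with probability at most
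\[
\Big(\EE\sum_{i\le M}\sqrt{f_if_i^\star}\Big)^N\le\exp(-Nd^2(f)/2).
\]
So $d^2(\hat f)\le\epsilon$, except with probability $|\cF|\exp(-N\epsilon/2)\le\delta/(2H)$.

For $a,b\ge0$ we have $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$. By Cauchy--Schwarz,
\[
\EE|\hat f_i-f_i^\star|\le\epsilon+2\sqrt{\epsilon/M}\le\frac1{32M}.
\]
Thus $\Delta_{\hat f}(i,j)\le9/(16M)$ for equal endpoints, and $\Delta_{\hat f}(i,j)\ge15/(16M)$ otherwise.

\textbf{Elimination.} Fix $f$, $i$ and $j$ such that $\Delta_f(i,j)$ lies in one of these two ranges. Apply Lemma~\ref{lem:conc}(c) with $t=1/9$ in the first case and $t=1/3$ in the second. The sample mean falls on the wrong side of $10/(16M)$ with probability at most $\exp(-N/(432M))$. A union bound over at most $|\cF|M^2$ triples costs $\delta/(2H)$.

So, with probability at least $1-\delta/H$, exactly one path to each endpoint survives. Induction over $h$, as in Theorem~\ref{thm:upper}, completes the proof.
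\end{proof}

\section{Stationary Dynamics}\label{app:stat}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
\textbf{First statement.} We may assume $H>S^4$. Run \APE{} with horizon $S^4$. On its success event, the merges determine whether any two paths of equal length less than $S^4$ have the same endpoint. By exhaustive search, find a stationary automaton with at most $S$ states that gives the same answers. One exists, namely the skeleton. This search uses no episodes, though we do not claim that it is efficient.

We show that the two automata give the same answers at every length, by the classical product argument~\cite{moore}. If they do not, take a shortest pair of equal-length paths on which they disagree, and let $t$ be its length. After each of $0,\dots,t$ actions, record the states of both paths in both automata. If one of these quadruples repeated, deleting the intervening actions from both paths would give a shorter disagreement. So $t+1\le S^4$, contradicting the choice of the automaton. Exact sets for the automaton are therefore exact for the skeleton at every step.

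\textbf{Second statement.} Here $P_\upsilon=q(\cdot\mid\sigma(\upsilon))$ whatever the length of $\upsilon$. So Lemma~\ref{lem:margin} and Assumption~\ref{as:real}, with the tests from (D), also hold for paths of different lengths.

Run the inner loop of \APE{} with a single pool of representatives and $L=\ln(4(SA+1)|\cG|/\delta)$. Start from the empty path and proceed in breadth-first order. When a path of length less than $H-1$ enters the pool, queue its $A$ extensions.

For each candidate, given the past, events (i) and (ii) of Lemma~\ref{lem:step} fail with probability at most $4|\cG|e^{-L}$. Until they fail, all comparisons are correct and at most $SA+1$ candidates arise. So with probability at least $1-\delta$ we learn every transition that can be used before step $H$, and can compute exact sets for all steps. The cost is at most $(SA+1)n+Sn_0$ episodes, which is the stated bound.
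\end{proof}

\section{Existing Results}\label{app:known}

\begin{lemma}[Hoeffding and Chernoff bounds]\label{lem:conc}
Let $\bar X$ be the mean of $n$ i.i.d.\ variables in $[0,1]$ with expectation $\mu$.
\begin{itemize}
\item[(a)] For $t>0$, each of $\PP(\bar X\ge\mu+t)$ and $\PP(\bar X\le\mu-t)$ is at most $\exp(-2nt^2)$.
\item[(b)] For $t>0$ with $t\ge\mu$, we have $\PP(\bar X\ge t)\le(e\mu/t)^{nt}$.
\item[(c)] Let $t\in(0,1)$ and $\mu_0>0$. If $\mu\le\mu_0$, then $\PP(\bar X\ge(1+t)\mu_0)\le\exp(-nt^2\mu_0/3)$. If $\mu\ge\mu_0$, then $\PP(\bar X\le(1-t)\mu_0)\le\exp(-nt^2\mu_0/2)$.
\end{itemize}
\end{lemma}

\end{document}
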